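\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\X}{\set{X}}
\newcommand{\A}{\set{A}}
\newcommand{\B}{\set{B}}
\newcommand{\C}{\set{C}}
\newcommand{\W}{\set{W}}
\newcommand{\graph}{\set{G}}
\newcommand{\edges}{\set{E}}
\newcommand{\sessions}{\set{S}}
\newcommand{\In}{\mathrm{In}}

\title{The Functional Dependence Bound:\\ A Proof by One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The functional dependence bound of Thakor, Grant and Chan applies to
  polymatroids satisfying the constraints of a network with
  independent sources. It limits the total source pseudo-entropy by
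  the capacity of any maximal irreducible set of links. Its published
  proofs first establish global functional dependencies, and then show
  that such a set has the same pseudo-entropy as the sources. We prove
  the bound in full without either step. The procedure that defines a
  maximal irreducible set already orders the variables, and a single
  telescoping sum in that order gives the result. Ordering arguments
  of this kind are known from graph entropy and index coding. The form
  given here needs no auxiliary lemma.
\end{abstract}

\section{Introduction}

Network coding \cite{AhlCai00} lets the nodes of a network combine the
data they receive. With several sessions, the achievable rates are
hard to describe, and one usually settles for outer bounds. The linear
programming bound \cite{Yeu02} optimizes over all polymatroids that
respect the network, and its size is exponential in the number of
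links. This has motivated bounds that can be read from a graph, such
as those based on informational dominance \cite{HarKle06} and on
progressive $d$-separation \cite{KraSav06}.

The functional dependence bound \cite[Theorem 2]{ThaGra09} is of this
type. Its proof has four stages. A ``grandparent lemma'' replaces one
parent of a variable by the parents of that parent. Recursive use of
the lemma turns a graphical test into a functional dependence. It
follows that all maximal irreducible sets have equal pseudo-entropy,
and this is used to compare a set of links with the sources.
Subadditivity then finishes the argument. The journal version
\cite{ThaGra16} follows the same route.

The shortest related argument that we know is due to Riis
\cite[Proposition 2]{Rii07}. He treats polymatroids on a directed graph
in which each node is a function of its parents and has rank at most
one. By ordering an induced acyclic subgraph and absorbing its nodes
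one at a time, he bounds the total rank by the number of nodes outside
that subgraph. Gadouleau \cite[Section III-A]{Gad13} shows that a set
determines the whole graph exactly when it meets every cycle, which
connects the two settings. Acyclic orderings also underlie the acyclic
subgraph bound in index coding \cite{BarBir11}, and telescoping along
an order is used to bound the size of database joins
\cite{AboNgo16,Ngo18}.

In this paper we prove the functional dependence bound directly from
the polymatroid axioms, by one chain of inequalities. The idea of
ordering the variables belongs to the works just cited. Our
contribution is to arrange it so that no intermediate result is left
to prove. We never examine paths or cycles, never show that one set of
variables is a function of another, and do not invoke subadditivity.

Section~\ref{sec:background} fixes the model, and Section~\ref{sec:FDG}
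recalls the graphical definitions needed to state the bound.
Section~\ref{sec:bound} contains the proof, followed by a conditional
form of the bound and a comparison with the earlier arguments.

\emph{Notation}: Calligraphic letters stand for sets, and all ground
sets are finite. We write $Y_\A=\{Y_a:a\in\A\}$, use $\A^c$ for a
complement, and omit the braces around a singleton.

\section{Background}\label{sec:background}
\subsection{Pseudo Variables}

Following \cite{ChaGra08}, we call the elements of a ground set $\X$
\emph{pseudo-variables}, and a real function $g$ on the subsets of
$\X$ with $g(\emptyset)=0$ a \emph{pseudo-entropy}. The set $\Gamma$
of \emph{polymatroids} consists of those $g$ for which
\begin{align}
  g(\A) &\le g(\A') \quad\text{whenever } \A\subseteq\A',
  \label{eq:mono}\\
  g(\A\cup\A')+g(\A\cap\A') &\le g(\A)+g(\A')
  \quad\text{for all } \A,\A'. \label{eq:submod}
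\end{align}
Put $g(\A'\mid\A)=g(\A\cup\A')-g(\A)$. If $\set{P}\subseteq\A$ and
$x\notin\A$, then \eqref{eq:submod} for the pair $\A$,
$\set{P}\cup x$ reads
\begin{equation}\label{eq:cond}
  g(x\mid\A)\le g(x\mid\set{P}).
\end{equation}
We use submodularity only in this form.

\subsection{Network Coding Constraints}

A network is a directed acyclic graph with link set $\edges$, where
link $e$ has capacity $C_e>0$. Each session $s\in\sessions$ has a
source $Y_s$, located at a node $a(s)$ and requested by a set of nodes
$b(s)$. Link $e$ carries $U_e$, and the ground set is
$\X=Y_\sessions\cup U_\edges$. Let $\In(u)$ be the set of link
variables entering node $u$. Let $\In(e)$ consist of the link
variables entering the tail of $e$ and the sources located there. The
constraints of independence, encoding, decoding and capacity are
\begin{align}
  g(Y_\sessions) &= \textstyle\sum_{s\in\sessions} g(Y_s), \tag{$\C_1$}\\
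  g(U_e\mid\In(e)) &= 0, \quad e\in\edges, \tag{$\C_2$}\\
  g(Y_s\mid\In(u)) &= 0, \quad s\in\sessions,\ u\in b(s), \tag{$\C_3$}\\
  g(U_e) &\le C_e, \quad e\in\edges. \tag{$\C_4$}
\end{align}
Each label also denotes the set of functions obeying that constraint.
The linear programming bound on the sum rate is the maximum of
$\sum_s g(Y_s)$ over $\C_1\cap\C_2\cap\C_3\cap\C_4\cap\Gamma$.

\section{Functional Dependence Graphs}\label{sec:FDG}

The definitions in this section are those of \cite{ThaGra09}, which
extend the graphs of Kramer \cite{Kra98}. We speak of \emph{arcs} to
avoid confusion with the links of the network.

\begin{definition}[Functional Dependence Graph]
  Let $\graph$ be a directed graph with node set $\X$, and let
  $\pi(x)$ be the set of parents of $x$. Then $\graph$ is a
  \emph{functional dependence graph} (FDG) for $g$ if
  \begin{equation}\label{eq:local}
    g(x\mid\pi(x))=0 \quad\text{for all } x\in\X.
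  \end{equation}
\end{definition}

\begin{definition}[Deletion procedure]\label{def:delete}
  Given $\B\subseteq\X$, erase every arc that leaves a node of $\B$.
  Then, for as long as possible, delete a node that has no incoming
  arc, together with its outgoing arcs. The set of deleted nodes is
  denoted by $\phi(\B)$.
\end{definition}

\begin{definition}[Maximal irreducible set]
  A set $\B$ is \emph{irreducible} if $\B\not\subseteq\phi(\A)$ for
  every proper subset $\A$ of $\B$. It is a \emph{maximal irreducible
    set} if, in addition, it is minimal under inclusion subject to
  $\phi(\B)=\X$.
\end{definition}

Of these requirements, only $\phi(\B)=\X$ will be
needed.\footnote{The definition above is the one that
  \cite{ThaGra09} gives for cyclic graphs, which is the setting of the
  bound. A different one is given there for acyclic graphs. In an
  acyclic graph the procedure deletes every node whatever $\B$ is, so
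  our proof covers that case too.}

\section{Functional Dependence Bound}\label{sec:bound}

\begin{theorem}[Thakor, Grant and Chan]\label{thm:main}
  Let $g\in\C_1\cap\C_2\cap\C_3\cap\C_4\cap\Gamma$, and let $\graph$
  be any FDG for $g$ on $\X=Y_\sessions\cup U_\edges$. Let $\B_M$ be
  the family of maximal irreducible sets of $\graph$ that contain no
  source. Then, with $\min\emptyset=\infty$,
  \begin{equation*}
    \sum_{s\in\sessions} g(Y_s)\le
    \min_{\B\in\B_M}\ \sum_{e:U_e\in\B} C_e .
  \end{equation*}
\end{theorem}

\begin{IEEEproof}
  Fix $\B\in\B_M$. List $\X$ as $x_1,\dots,x_N$, with the $k$ nodes of
  $\B$ first and the others in the order of their deletion. Write
  $\X_{<i}=\{x_1,\dots,x_{i-1}\}$. A node can be deleted only when
  each of its parents lies in $\B$ or has been deleted already, so
  $\pi(x_i)\subseteq\X_{<i}$ for $i>k$. Hence
  \begin{align*}
    \sum_{s\in\sessions} g(Y_s)
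    &= g(Y_\sessions)\le g(\X) && \C_1,\ \eqref{eq:mono}\\
    &= \sum_{i=1}^N g(x_i\mid\X_{<i}) && \text{telescoping}\\
    &\le \sum_{i\le k} g(x_i)+\sum_{i>k} g(x_i\mid\pi(x_i))
       && \eqref{eq:cond}\\
    &\le \sum_{e:U_e\in\B} C_e && \C_4,\ \eqref{eq:local}.
  \end{align*}
\end{IEEEproof}

This is the entire proof. It does not use the minimality of $\B$, the
acyclicity of the network, or the constraints $\C_2$ and $\C_3$. In
applications, those two constraints serve to supply an FDG.

Starting the sum later gives a conditional form, in which the sources
may be dependent. An inequality of this form appears in
\cite[Theorem 2]{ThaGra16}.

\begin{corollary}\label{cor:cond}
  Let $g\in\C_4\cap\Gamma$, let $\graph$ be an FDG for $g$ on $\X$,
  and let $\B=Y_{\W^c}\cup U_\A$ with $\W\subseteq\sessions$ and
  $\A\subseteq\edges$. If $\B\cup\phi(\B)=\X$, then
  \begin{equation*}
    g(Y_\W\mid Y_{\W^c})\le\sum_{e\in\A}C_e .
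  \end{equation*}
\end{corollary}

\begin{IEEEproof}
  List the nodes as before, with the $m$ sources of $Y_{\W^c}$ at the
  very front. By \eqref{eq:mono},
  \begin{equation*}
    g(Y_\W\mid Y_{\W^c})\le g(\X)-g(Y_{\W^c})
    =\sum_{i>m} g(x_i\mid\X_{<i}).
  \end{equation*}
  As above, the term of $U_e$ with $e\in\A$ is at most $C_e$, and
  every other term is at most zero.
\end{IEEEproof}

\begin{example}[Butterfly network]
  Take sources $Y_1,Y_2$ and link variables $U_3,\dots,U_9$, with
  \begin{gather*}
    \pi(U_3)=\pi(U_4)=Y_1, \qquad \pi(U_5)=\pi(U_6)=Y_2,\\
    \pi(U_7)=\{U_4,U_5\}, \qquad \pi(U_8)=\pi(U_9)=U_7,\\
    \pi(Y_1)=\{U_6,U_9\}, \qquad \pi(Y_2)=\{U_3,U_8\}.
  \end{gather*}
  For $\B=\{U_3,U_7\}$, one admissible list is
  \begin{equation*}
    U_3,\ U_7,\ U_8,\ U_9,\ Y_2,\ U_5,\ U_6,\ Y_1,\ U_4 .
  \end{equation*}
  Each of the last seven entries comes after all of its parents, and
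  so contributes nothing to the sum. Therefore
  $g(Y_1)+g(Y_2)\le C_3+C_7$.
\end{example}

The proofs in \cite{ThaGra09,ThaGra16} aim at the equality
$g(Y_\sessions)=g(\B)$. For this they need to know that $\B$
determines every variable, and that the sources do so too. The bound
requires only $g(Y_\sessions)\le g(\X)$, which is an axiom, and an
upper estimate of $g(\X)$. Estimating $g(\X)$ one variable at a time
removes the grandparent lemma, its recursion, and the comparison of
maximal irreducible sets.

The argument of Riis \cite{Rii07} can also be adapted to
Theorem~\ref{thm:main}. One shows that $\B$ meets every cycle, sorts
the remaining nodes topologically, proves $g(\B)=g(\X)$ by induction,
and applies subadditivity with the capacities as weights. Our proof
shortens this adaptation in two places. The first two steps disappear,
because Definition~\ref{def:delete} is itself the sorting algorithm of
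Kahn \cite{Kah62}. The last two become one application of
\eqref{eq:cond} to each term of a sum. The saving here is smaller than
that over \cite{ThaGra09}. It lies in the statements that no longer
need proof, while the underlying inequalities are the same.

In general the number of those inequalities cannot be reduced by much.
Our proof uses at most $N-1$ nontrivial instances of
\eqref{eq:submod}, since the term $i=1$ needs none. The next result,
on which Theorem~\ref{thm:main} does not depend, shows that $N-2$ can
be necessary. Consider one source $Y$ joined to its sink by $n\ge2$
parallel links, so that $N=n+1$. In the FDG with $\pi(U_e)=Y$ and
$\pi(Y)=U_\edges$, the set $U_\edges$ is maximal irreducible, and the
bound is $g(Y)\le\sum_e C_e$.

\begin{proposition}\label{prop:count}
  For this network, fix any $n-2$ or fewer instances of
  \eqref{eq:submod}. There is a pseudo-entropy $g$ that satisfies
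  these instances, \eqref{eq:mono} and $\C_1,\dots,\C_4$, but has
  $g(Y)>\sum_e C_e$.
\end{proposition}

\begin{IEEEproof}
  Partition $U_\edges$ into $n$ singleton blocks. Whenever the two
  sets $\A,\A'$ of a chosen instance are nonempty subsets of two
  different blocks, merge those blocks. Each instance causes at most
  one merge, so at least two blocks remain at the end. Fix
  $M>\sum_e C_e$. Let $g$ be $0$ on subsets of blocks and $M$ on all
  other subsets of $\X$. Then \eqref{eq:mono} holds, $g(U_e)=0$ for
  all $e$, and $g=M$ on $U_\edges$ and on every set containing $Y$.
  This gives $\C_1,\dots,\C_4$ and $g(Y)=M$.

  Now take a chosen instance. If $g(\A)=g(\A')=0$, then $\A\cup\A'$
  lies in a block and all four terms vanish. If exactly one of
  $g(\A),g(\A')$ is zero, then $g(\A\cap\A')=0$, so the left side of
  \eqref{eq:submod} is at most $M$ and the right side equals $M$.
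  Otherwise the right side equals $2M$. The instance holds in each
  case.
\end{IEEEproof}

On this network our proof uses exactly $n-1$ nontrivial instances, one
for each $i=2,\dots,n$, and so attains the minimum.

\section{Conclusion}

We proved the functional dependence bound for every polymatroid
satisfying the network constraints and every functional dependence
graph for it. The proof lists the chosen links first and the remaining
variables in their order of deletion. In the resulting telescoping
sum, each chosen link costs at most its capacity and every other
variable costs nothing. The same sum gives the conditional bound of
Corollary~\ref{cor:cond}, which does not require independent sources.

\end{document}
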